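# How Far Can Preprocess-then-Optimize Go? Sharp Limits for In-Context Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on in-context sparse linear regression have been observed to use many heads in their first layer and essentially one head in each later layer. Chen, Zhao and Zou explain this pattern by a preprocess-then-optimize algorithm and bound its risk from above. We determine what the algorithm, and the head pattern itself, can achieve from $n$ examples of an $s$-sparse target in dimension $d\gg n$. Consider attention-only transformers that have this pattern, use linear attention in the first layer, and respect the symmetry of the task. Over all widths, depths and numbers of first-layer heads, the optimal noiseless risk is $(1+o(1))\,6s^2d/(n^3+6s^2d)$, and four layers attain it. The threshold $n\asymp(s^2d)^{1/3}$ persists under noise, whereas stable gradient descent on the preprocessed examples has threshold $\sqrt{sd}$. Finally, moving the heads from the first layer to the second makes $n\gg(s^4d)^{1/5}$ sufficient. For bounded $s$, this separation holds against arbitrary weights up to logarithmic depth.

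## 1 Introduction

A transformer can learn a regression task from examples in its prompt, with no change to its weights (Garg et al., 2022). Much of the theory of this ability identifies attention layers with steps of an optimization method (von Oswald et al., 2023; Bai et al., 2023). Sparse regression is a demanding test of this view. About $s\log d$ examples determine an $s$-sparse target, but gradient descent on the raw features needs order $d$.

Chen, Zhao and Zou (2024), henceforth CZZ, examined transformers trained on this task. They found that all heads matter in the first layer, while one head dominates each later layer. In their explanation, the first layer multiplies each feature by its empirical correlation with the label, and the later layers run gradient descent on the result. For isotropic features they state the excess risk bound $\tilde O(\sigma^2(s/n+s^2d/n^2))$ after $t$ steps, provided $n\gtrsim t^2s^3d^{2/3}$.

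This guarantee falls well short of the Lasso when $d\gg n$. The loss could come from the analysis, the optimizer, the preprocessing rule, or the head pattern. Upper bounds cannot distinguish these possibilities. Nor does a bound on the polynomial degree of the network settle the matter, because that degree grows exponentially with depth even when every layer has one head.

We call transformers with the observed head pattern *front-loaded*, and we separate these sources of loss. Our contributions are as follows.

- **A lower bound at every depth.** Every symmetric front-loaded transformer has excess risk at least $(1-o(1))\kappa/(1+\kappa)$, where
$$\kappa=\frac{6(1+\sigma^2)^3}{1+3\sigma^2}\cdot\frac{s^2d}{n^3}.\tag{1}$$
This covers every sparsity $s=o(n/\log d)$ and every attention rule after the first layer (Theorem 5.1).

- **A matching construction.** When $\kappa\to0$, four layers attain risk $\kappa$ plus the risk of least squares on the true support. Without noise, we match the lower bound, including its constant, through the whole transition (Theorem 5.2).

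- **The cost of gradient descent.** With the preprocessing of CZZ, gradient descent and ridge regression have threshold $\sqrt{sd}$ and incur the larger error $(sd/n^2)^2$ (Theorem 5.3).

- **A better place for the heads.** Three layers with $1$, $d$ and $1$ heads achieve risk $O_P(s/n+s^4d/n^5)$. At bounded depth and with arbitrary weights, front-loaded transformers need $n\gtrsim d^{1/3}$, and one linear multi-head layer in any position needs $n\gtrsim d^{1/5}$ (Theorems 6.1 and 6.2).

## 2 Additional Related Work

**Sparse recovery in context.** Bai et al. (2023) construct transformers that approximate the Lasso, and Liu et al. (2025) obtain linear convergence with a learned thresholding iteration. Both use MLP blocks for soft-thresholding. We study what attention alone can do, as in the theoretical model of CZZ.

**Reweighting and implicit regularization.** Rescaling features by a preliminary estimate is called priming by Warmuth and Amid (2023). Warmuth et al. (2024) bound the risk of a least-squares variant in an overdetermined design. Many weak features are known to act like a ridge penalty, which it can be useful to cancel (Kobak et al., 2020; Tsigler and Bartlett, 2023). That effect drives Theorem 5.3, although here the weak features depend on the labels.

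**Lower bound techniques.** Bounding risk by the distance from the target to a subspace is classical for kernel methods (Warmuth and Vishwanathan, 2005). We take the expansion of an attention network into paths from Dong et al. (2021) and Elhage et al. (2021). Our use of Hermite polynomials follows the literature on low-degree estimation (Schramm and Wein, 2022). The new steps are to identify one label-dependent subspace that constrains the network at every depth, and to compute its distance from the target sharply.

## 3 Preliminaries

**Sparse Linear Regression.** We use the isotropic model of CZZ. The matrix $X\in\mathbb R^{n\times d}$ has independent $N(0,1)$ entries, rows $x_k$ and columns $X_j$. Independently, $w^\star$ has a uniformly random support $S$ of size $s$, with independent uniform entries $\pm s^{-1/2}$ there. The labels are $y=Xw^\star+\sigma\xi$, with independent noise $\xi\sim N(0,I_n)$ and $0\le\sigma\le1$.

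Given the context and the target, a predictor $f$ has excess risk
$$\mathcal E(f)=\mathbb E_{x\sim N(0,I_d)}\big(f(x)-\langle w^\star,x\rangle\big)^2 .$$
For a linear predictor $\hat w$, this is $\|\hat w-w^\star\|^2$. Our benchmark is the oracle $w_{\rm or}$, which performs least squares on $S$. Its risk is $\mathcal E_{\rm or}=O_P(\sigma^2s/n)$.

**Attention-only Transformers.** The context tokens $e_k=(x_k,y_k)$ and the query token $\bar x=(x,0)$ are embedded by a matrix $W_E$. Given context states $h_1,\dots,h_n$, a layer updates each state $h$ to
$$Wh+\sum_{\text{heads }(V,Q)}\ \sum_{k=1}^n\pi_k(h_1^\top Qh,\dots,h_n^\top Qh)\,Vh_k .$$
The attention rule $\pi:\mathbb R^n\to\mathbb R^n$ is any measurable map and may vary between layers. The identity gives linear attention; softmax and ReLU are other examples. As in CZZ, only context tokens are attended to. After $L$ layers, a linear map $W_O$ reads the prediction from the query state. Widths, ranks and weight magnitudes are unrestricted, and the weights may depend on $n,d,s,\sigma$.

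**Definition 3.1.** A transformer is *front-loaded* if its first layer uses linear attention, with any number of heads, and each later layer has one head.

It is also *symmetric* if, for each signed permutation matrix $\Pi$, there are matrices $\Lambda_1,\dots,\Lambda_L$ with the following properties. Applying $\Pi$ to all covariates multiplies all first-layer outputs by $\Lambda_1$. Moreover, $W_O\Lambda_L=W_O$, and for $\ell\ge2$,
$$W_\ell\Lambda_{\ell-1}=\Lambda_\ell W_\ell,\qquad V_\ell\Lambda_{\ell-1}=\Lambda_\ell V_\ell,\qquad \Lambda_{\ell-1}^\top Q_\ell\Lambda_{\ell-1}=Q_\ell .$$

Thus no layer favors a particular coordinate or sign, just as the task does not. The construction of CZZ, with its unused rows set to zero, is symmetric and front-loaded.

**Preprocess-then-optimize.** Put $\hat r=X^\top y/n$, $\hat R=\operatorname{diag}(\hat r)$ and $\nu=\|y\|^2/n$. The algorithm of CZZ runs gradient descent from zero on $\tilde L(w)=\|y-X\hat Rw\|^2/(2n)$ and predicts with $\hat Rw$. Whatever the step sizes, its predictor has the form
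$$\hat w=\frac sn\hat R^2X^\top\alpha,\qquad\alpha\in\mathbb R^n.\tag{2}$$

**Notations.** Asymptotic statements refer to $d\to\infty$ with
$$s\log d=o(n),\qquad n\log^2d=o(d).\tag{3}$$
The noise level may vary with $d$. We write "w.h.p." for probability tending to one, and $O_P,o_P$ for orders in probability. The norm $\|\cdot\|$ is the Euclidean or operator norm.

## 4 Mechanisms Available to Front-Loaded Transformers

### 4.1 What the First Layer Can Expose

The later layers can compute complicated functions of the context. However, they access the query only through bilinear forms in the first-layer outputs. Symmetry leaves just five families of such forms.

**Proposition 4.1.** Let $\mathcal V\subseteq\mathbb R^d$ consist of the vectors
$$v_j=\Big\langle X_j,\ a_0+\hat r_j^2a_1+\|X_j\|^2a_2+\|X^\top X_j\|^2a_3+\|X_j\|^4a_4\Big\rangle,\qquad a_0,\dots,a_4\in\mathbb R^n .$$
Given the context, the prediction of a symmetric front-loaded transformer depends on $x$ only through its projection onto $\mathcal V$. Consequently, $\mathcal E\ge\operatorname{dist}(w^\star,\mathcal V)^2$.

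The subspace is the same for every network, and it contains every estimator of the form (2). Because it depends on the labels, its dimension alone gives no lower bound.

### 4.2 Optimizing With a Centered Kernel

For $j\notin S$, the weight $\hat r_j^2$ has conditional mean $\nu/n$. These small positive weights accumulate over the irrelevant features. We remove their mean effect by replacing the cubic polynomial in (2) with its Hermite version.

> **Algorithm 1 (Centered preprocess-then-optimize).** Given step sizes $\eta_1,\dots,\eta_t$:
>
> 1. Form $M=\dfrac sn\Big[\big(\hat R^2-\dfrac\nu nI\big)X^\top-\dfrac2n\hat ry^\top\Big]$.
> 2. Starting from $w_0=0$, compute $w_i=w_{i-1}+\eta_iM(y-Xw_{i-1})$.
> 3. Output $w_t$.

**Proposition 4.2.** Algorithm 1 is implemented exactly by a symmetric front-loaded linear-attention transformer with $t+1$ layers, $d$ first-layer heads and width $3d+2$.

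Both propositions are proved in Appendix A.

## 5 Excess Risk of Front-Loaded Transformers

The three theorems of this section are proved in Appendices B, C and D. Recall $\kappa$ from (1).

**Theorem 5.1.** Under (3), w.h.p.,
$$\mathcal E\ge(1-o(1))\frac{\kappa}{1+\kappa}$$
holds simultaneously for all symmetric front-loaded transformers and all estimators of the form (2).

If $n^3=o(s^2d)$, none of these learners asymptotically improves on predicting zero. The order has a simple explanation. The estimator with coordinates $s\hat r_j^3$ is accurate on $S$, but has squared norm of order $s^2d/n^3$ off $S$. The theorem says that neither depth nor another first layer can improve this order.

**Theorem 5.2.** Assume (3).

(a) If $\kappa\to0$, Algorithm 1 with step sizes $\big(1,\,1,\,-2-\frac2{1+3\sigma^2}\big)$ satisfies
$$\mathcal E=(1+o_P(1))(\mathcal E_{\rm or}+\kappa).$$

(b) If $\sigma=0$ and $\kappa$ is bounded away from zero, one step of size $1/(1+\kappa)$ gives $\mathcal E=(1+o_P(1))\kappa/(1+\kappa)$.

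The optimal noiseless risk of symmetric front-loaded transformers is therefore
$$(1+o_P(1))\,\frac{6s^2d}{n^3+6s^2d},$$
and layers beyond the fourth do not improve even the constant. With noise, the constant in (1) is sharp whenever $\sigma^2s/n\ll\kappa\ll1$. For fixed $\sigma>0$, these networks can attain the oracle rate $s/n$ if and only if $sd=O(n^2)$.

**Remark.** Theorem 5.1 also shows that the isotropic bound of CZZ (their Theorem 6.3) cannot hold uniformly in $\sigma$. Take $s=1$, $d=\lceil n^{5/4}\rceil$ and $\sigma=1/n$. Their sample-size condition allows $t$ up to order $n^{1/12}$, and their bound is $\tilde O(n^{-11/4})$. Yet every choice of steps has risk at least $(6-o(1))n^{-7/4}$. There is no conflict for fixed $\sigma>0$.

We next consider the original optimizer. The fitted values of (2) are $K\alpha$, where $K=\frac snX\hat R^2X^\top$. Call (2) a *shrinkage estimator* if $\alpha=g(K)y$ with $0\le tg(t)\le1$ on the spectrum of $K$. The function $g$ may depend on the data.

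Ridge regression and minimum-norm interpolation on the preprocessed examples are shrinkage estimators. So is gradient descent with steps $0\le\eta_i\le1/\|\nabla^2\tilde L\|=s/\|K\|$, for which $tg(t)=1-\prod_i(1-\eta_it/s)$.

**Theorem 5.3.** Under (3), the following hold w.h.p.

(a) If $sd/n^2\to\infty$, every estimator (2) whose training loss is at most that of zero has $\mathcal E\ge1-o(1)$.

(b) If $sd/n^2\to0$, every shrinkage estimator satisfies
$$\mathcal E+\mathcal E_{\rm or}\gtrsim(sd/n^2)^2 .$$
Conversely, two gradient steps of size $1/\|\nabla^2\tilde L\|$, or of fixed size $s$, give $\mathcal E\lesssim\mathcal E_{\rm or}+(sd/n^2)^2$.

Part (b) weakens the sample-size requirement of CZZ to $n\gg\sqrt{sd}$, and part (a) shows that stable gradient descent can go no further. Within the range of (b), at fixed positive noise, the oracle rate requires $n\gtrsim s^{1/3}d^{2/3}$. Hence the exponent $2/3$ in CZZ is necessary for the oracle rate with their optimizer, while centering lowers it to $1/2$.

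## 6 Moving the Heads Out of the First Layer

Some restriction is needed in Theorem 5.1, since $d$ asymmetric single-head layers can simulate a $d$-head layer. A restriction on depth can replace symmetry, at the cost of the dependence on $s$.

**Theorem 6.1.** For all $n,d,s,\sigma$ and arbitrary weights, the following hold.

(a) An $L$-layer front-loaded transformer satisfies
$$\mathbb E(1-\mathcal E)_+\le 2^L(n+3)^3/d .$$

(b) Suppose one layer, in any position, uses linear attention with any number of heads, and the other $L-1$ layers have one head. Then
$$\mathbb E(1-\mathcal E)_+\le32^L(n+1)^5/d .$$

Theorem 5.2 attains the exponent in (a). The exponent in (b) is attained by placing the heads in the second layer.

**Theorem 6.2.** Under (3), there is a three-layer linear-attention transformer of width $O(d)$, with $1$, $d$ and $1$ heads, for which
$$\mathcal E=O_P\Big(\frac sn+\frac{s^4d}{n^5}\Big).$$

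Its first layer distributes $\hat r$ to the context tokens. The multi-head layer can then rescale features by $\hat R^2$ instead of $\hat R$. Both proofs are in Appendix E.

Under (3), throughout the window
$$s(d/s)^{1/5}\ll n\ll s(d/s)^{1/3},$$
this network has vanishing risk, while all symmetric front-loaded transformers have risk at least $1-o(1)$. For a comparison without symmetry, take bounded $s$ and $d=n^4$. The three-layer network has risk $O_P(1/n)$. Any front-loaded network needs $\log_2n-O(1)$ layers to reach risk $1/2$ with constant probability.

## 7 Conclusions and Limitations

In high dimension, correlation reweighting followed by stable gradient descent has threshold $\sqrt{sd}$. The best symmetric use of the same head pattern has threshold $(s^2d)^{1/3}$, and moving the heads one layer later does polynomially better.

These results concern expressive power and do not say which weights training finds. They do not conflict with the experiments of CZZ, where $d=16$ and $n$ is comparable to $d$. The lower bounds exclude MLP blocks, layer normalization and softmax in the multi-head layer. Two questions remain open within our model: the dependence on $s$ for asymmetric weights, and the optimal constant when $\kappa$ and $\sigma$ are both of order one.

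## A Proof for Section 4

### A.1 A Stack of Single-Head Layers

**Lemma A.1.** Feed context states $h_1,\dots,h_n$ and a query state $h$ to $r\ge0$ single-head layers with weights $(W_\ell,V_\ell,Q_\ell)$, $1\le\ell\le r$. Let $\mathcal U_\ell$ be the set of products $U_\ell\cdots U_1$ with $U_i\in\{W_i,V_i\}$. Put $\bar W_\ell=W_\ell\cdots W_1$ and
$$\mathcal B=\{U^\top Q_{\ell+1}\bar W_\ell:\ 0\le\ell<r,\ U\in\mathcal U_\ell\},\qquad|\mathcal B|\le2^r-1 .$$
The output context states lie in $\operatorname{span}\{Uh_k:U\in\mathcal U_r,\ k\le n\}$. The output query state is $\bar W_rh+\Delta_r$, where $\Delta_r$ is a function of the context and the numbers $h_k^\top Bh$, $B\in\mathcal B$.

*Proof.* Induct on the number of layers, starting from $\Delta_0=0$. Each new context state is a linear combination of images of old context states under $W_{\ell+1}$ and $V_{\ell+1}$. Its coefficients do not depend on the query.

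The query's score against a context state $h'$ is $h'^\top Q_{\ell+1}(\bar W_\ell h+\Delta_\ell)$. Expanding $h'$ in the vectors $Uh_k$ shows that this is a function of the stated quantities. The same then holds for the attention output and for $\Delta_{\ell+1}$. ∎

A linear-attention layer multiplies every state by the same matrix,
$$W+\sum_{(V,Q)}V\Big(\sum_kh_kh_k^\top\Big)Q.\tag{4}$$
The first-layer outputs of a front-loaded transformer are therefore $Te_k$ and $T\bar x$, where $T$ is affine in $G=\sum_ke_ke_k^\top$. Apply Lemma A.1 to layers $2,\dots,L$, and put $\omega^\top=W_OW_L\cdots W_2$. The prediction is a function of the context and the linear forms
$$x\mapsto e_k^\top T^\top BT\bar x\quad(B\in\mathcal B,\ k\le n),\qquad x\mapsto\omega^\top T\bar x.\tag{5}$$

### A.2 Proof for Proposition 4.1

Symmetry gives $\Lambda_1^\top B\Lambda_1=B$ and $\omega^\top\Lambda_1=\omega^\top$. The values in (5) are thus unchanged when a signed permutation is applied to all covariates.

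Fix $B$ and view $F(G,e,x)=e^\top T^\top BT\bar x$ as a formal polynomial. It has degree at most two in $G$ and is linear in each of $e$ and $x$. Averaging $F$ over signed permutations does not change its values on actual inputs.

Give the label coordinate index $0$, and put $X_0=y$. Averaging over signs removes every monomial in which some nonzero index occurs an odd number of times. Averaging a remaining monomial over permutations gives a multiple of its sum over distinct values of its nonzero indices. By inclusion–exclusion, this is a linear combination of unrestricted sums in which some indices have been merged. Merging preserves even multiplicities.

Substitute $e=\sum_k\alpha_ke_k$, so that $G_{ab}=\langle X_a,X_b\rangle$ and coordinate $a$ of $e$ is $\langle X_a,\alpha\rangle$. In each unrestricted sum, the coefficient of $x_j$ is a product of at most three inner products, summed over the other formal indices. One argument is $\alpha$. Of the at most five other arguments, an odd number carry the formal index $j$. There are four cases.

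1. If one argument carries $j$, the coefficient is $\langle X_j,a\rangle$, with $a$ independent of $j$.
2. If three do, and two share an inner product, it is $\|X_j\|^2\langle X_j,a\rangle$.
3. If three do, in different inner products, the two remaining indices coincide by evenness. The coefficient is $\langle X_j,y\rangle^2\langle X_j,\alpha\rangle$ or $\sum_{i=1}^d\langle X_j,X_i\rangle^2\langle X_j,\alpha\rangle$.
4. If five do, it is $\|X_j\|^4\langle X_j,\alpha\rangle$.

All these vectors belong to $\mathcal V$. The form $\omega^\top T\bar x$ has at most one factor of $G$, so only the first case arises for it.

Finally, the component of $x$ orthogonal to $\mathcal V$ is centered and independent of the component in $\mathcal V$. Its contribution to $\langle w^\star,x\rangle$ has variance $\operatorname{dist}(w^\star,\mathcal V)^2$, which is therefore a lower bound on the risk. ∎

### A.3 Proof for Proposition 4.2

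In the first layer, head $j$ uses key $y_k/n$, value $(x_{kj},y_k)$, and the receiving token's $j$th covariate as its query. Writing the outputs into fresh coordinates gives a token with covariate $x$ and label $y'$ the state $(x,y',\hat Rx,\nu x,p)$, with $p=0$.

The inner product of $x$ with column $k$ of $M$ is
$$\frac sn\Big[\langle\hat Rx_k,\hat Rx\rangle-\frac1n\langle x_k,\nu x\rangle-\frac2ny_k\langle\mathbf 1,\hat Rx\rangle\Big].$$
This is a fixed bilinear form in the two states. Layer $i+1$ uses it as the score and writes the value $\eta_i(y_k-p_k)$ to the last coordinate. By induction, that coordinate equals $\langle w_i,x\rangle$ for every token.

A signed permutation acts as itself on $x$ and $\nu x$, as the underlying unsigned permutation on $\hat Rx$, and trivially on $y'$ and $p$. The scores, values and readout are invariant, so the transformer is symmetric. ∎

## B Proof of Theorem 5.1

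### B.1 Concentration Estimates

In this and the following appendices, write
$$\tau^2=1+\sigma^2,\qquad\rho=\sqrt{s\log d/n},\qquad\delta=s\sqrt{d/n^3}.$$
Then $\kappa\asymp\delta^2$, and (3) gives
$$\rho=o(1),\qquad\rho^2=o(\delta),\qquad\delta=o(sd/n^2).\tag{6}$$
Let $P$ be the orthogonal projection onto the column space of $X_S$. Define
$$u=y/\|y\|,\quad z_j=\langle X_j,u\rangle,\quad m_j=(z_j^2-1)X_j-2z_ju,\quad\Gamma=2I+4uu^\top .$$
Note that $\hat r_j=z_j\sqrt{\nu/n}$. Error terms for matrices are in operator norm.

**Lemma B.1.** W.h.p., $X_S^\top X_S/n=I+O(\rho)$, $\nu=\tau^2+O(\rho)$, $\langle Xw^\star,y\rangle/n=1+O(\rho)$ and $\|P\xi\|\le\rho\sqrt n$. Moreover, uniformly in $j$,
$$\hat r_j=w_j^\star(1+O(\rho))\quad(j\in S),\qquad\|X_j\|^2=n+O(\sqrt{n\log d})\quad(j\le d).$$

**Lemma B.2.** W.h.p., with all sums over $j\notin S$,
$$\sum X_jm_j^\top=O(\sqrt{nd}),\qquad\sum z_j^2X_jX_j^\top=d(I+2uu^\top)+O(\sqrt{nd}),$$
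$$\sum m_jm_j^\top=d\Gamma+o(d),\qquad\sum z_j^4X_jX_j^\top=d(3I+12uu^\top)+o(d).$$

The multiplier $\|X^\top X_j\|^2$ couples all the columns. To decouple them, partition $S^c$ into $\lfloor\log^2d\rfloor$ blocks whose sizes differ by at most one. Each block $J$ has $n=o(|J|)$. Define
$$D_{\mathcal I}=\frac1{n\sqrt d}\sum_{k\in\mathcal I}(X_kX_k^\top-I),\qquad C_J=D_{[d]\setminus J},\qquad\theta_j=X_j^\top D_{[d]\setminus\{j\}}X_j .$$

**Lemma B.3.** W.h.p., $\max_j|\theta_j|=O(\sqrt{\log d})$, and uniformly over blocks,
$$\|X_J\|=O(\sqrt{|J|}),\quad\|C_J\|=o(1),\quad\operatorname{tr}C_J=o(1),\quad\|C_J\|_F=1+o(1),$$
$$\max_{j\in J}|\theta_j-X_j^\top C_JX_j|=o(1).$$

These lemmas are proved in B.5. From now on we work on their events.

### B.2 Bounding the Norm Off the Support

For $\zeta\in\mathbb R^n$, let
$$\phi(\zeta)=\frac{\|\zeta\|^2-n-2}{\sqrt n},\qquad\psi(\zeta)=\frac{(\|\zeta\|^2-n-4)^2-2(n+4)}n .$$
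We have $\|X^\top X_j\|^2=n\sqrt d\,\theta_j+(d-1)\|X_j\|^2+\|X_j\|^4$. After a linear change of coefficients, every $v\in\mathcal V$ can therefore be written as
$$v_j=\langle X_j,a_0\rangle+\langle m_j,a_1\rangle+\phi(X_j)\langle X_j,a_2\rangle+\theta_j\langle X_j,a_3\rangle+\psi(X_j)\langle X_j,a_4\rangle.\tag{7}$$
Set
$$|a|^2=\|a_0\|^2+a_1^\top\Gamma a_1+2\|a_2\|^2+2\|a_3\|^2+8\|a_4\|^2 .$$
We show that w.h.p., simultaneously for all $a$,
$$\|v_{S^c}\|^2\ge(1-o(1))\,d\,|a|^2.\tag{8}$$

**Decoupling.** For a symmetric matrix $C$, define the cubic Hermite polynomial
$$H_{C,b}(\zeta)=(\zeta^\top C\zeta-\operatorname{tr}C)\langle\zeta,b\rangle-2\zeta^\top Cb .$$
For each block $J$, let
$$f_{J,a}(\zeta)=\langle\zeta,a_0\rangle+H_{uu^\top,a_1}(\zeta)+H_{I/\sqrt n,a_2}(\zeta)+H_{C_J,a_3}(\zeta)+\psi(\zeta)\langle\zeta,a_4\rangle .$$
For $j\in J$,
$$v_j-f_{J,a}(X_j)=(\theta_j-X_j^\top C_JX_j+\operatorname{tr}C_J)\langle X_j,a_3\rangle+2\langle X_j,C_Ja_3\rangle .$$
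Lemma B.3 gives
$$\sum_{j\in J}\big(v_j-f_{J,a}(X_j)\big)^2=o(|J|)\,|a|^2.\tag{9}$$

**The population norm.** Fix $u$ and $C_J$, and let $\zeta\sim N(0,I_n)$. By Wick's formula, $H_{C,b}$ is orthogonal to linear functions, and
$$\mathbb E H_{C,b}H_{C',b'}=2\operatorname{tr}(CC')\langle b,b'\rangle+4\langle Cb',C'b\rangle .$$
The matrices $uu^\top$, $I/\sqrt n$ and $C_J$ are orthonormal up to $o(1)$ in the trace inner product. The last two have operator norm $o(1)$.

For the quintic term, write $\psi(\zeta)=\psi_0(\|\zeta\|^2)$ and let $Y\sim\chi^2_{n+2}$. The first four moments of $Y$ give
$$\mathbb E\psi_0(Y)=\mathbb E\,Y\psi_0(Y)=0,\qquad\mathbb E\psi_0(Y)^2=8(n+2)(n+4)/n^2 .$$
Now use polar coordinates and the identity $\mathbb E[\|\zeta\|^2F(\|\zeta\|^2)]=n\,\mathbb EF(Y)$. They show that $\psi(\zeta)\langle\zeta,a_4\rangle$ is orthogonal to homogeneous polynomials of degrees one and three, and has second moment $(8+o(1))\|a_4\|^2$. Altogether,
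$$\mathbb E f_{J,a}(\zeta)^2=(1+o(1))|a|^2.\tag{10}$$

**The empirical norm.** We use two published results.

- A polynomial $f$ of degree at most $k$ in Gaussian variables satisfies $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$ (Janson, 1997, Chapter 5).
- Let $\Psi_1,\dots,\Psi_N\in\mathbb R^p$ be i.i.d., with $\mathbb E\langle\Psi_1,a\rangle^4\le h^2(\mathbb E\langle\Psi_1,a\rangle^2)^2<\infty$ for all $a$. With probability at least $1-\varepsilon$, for all $a$,
$$\frac1N\sum_j\langle\Psi_j,a\rangle^2\ge\Big(1-Ch\sqrt{\frac{p+\log(2/\varepsilon)}N}\Big)\mathbb E\langle\Psi_1,a\rangle^2,$$
where $C$ is absolute (Oliveira, 2016, Theorem 1.1).

Condition only on $w^\star$, $\xi$ and the columns outside $J$. This fixes $u$ and $C_J$, and leaves the columns in $J$ independent standard Gaussian. The polynomial $f_{J,a}$ has degree at most five and is linear in $a\in\mathbb R^{5n}$.

Apply the two results with $\varepsilon=1/d$ and take a union bound over blocks. Since $n=o(|J|)$, (10) gives, w.h.p.,
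$$\sum_{j\in J}f_{J,a}(X_j)^2\ge(1-o(1))|J||a|^2$$
for all $J$ and $a$. Combining this with (9) and summing over blocks proves (8).

### B.3 Bounding the Correlation With the Target

Put $\mu=n/(s\tau^2)$, so that $\log d=o(\mu)$. Uniformly on $S$, we have $z_j^2-1=\mu+o(\mu)$, while $\phi(X_j)$, $\theta_j$ and $\psi(X_j)$ are $O(\log d)$. Also, $z_j\langle u,a_1\rangle=\langle X_j,uu^\top a_1\rangle$.

Thus $v_j-\mu\langle X_j,a_1\rangle$ is a sum of five terms of the form $o(\mu)\langle X_j,b\rangle$, where $b$ is independent of $j$ and $\|b\|=O(|a|)$. Since $\|X_S\|=O(\sqrt n)$,
$$\langle w^\star,v\rangle=\mu\langle Xw^\star,a_1\rangle+o(\mu\sqrt n)|a| .$$
Using $\Gamma^{-1}=\frac12I-\frac13uu^\top$ and Lemma B.1,
$$(Xw^\star)^\top\Gamma^{-1}Xw^\star=(1+o(1))\,n\Big(\frac12-\frac1{3\tau^2}\Big)=(1+o(1))\,n\,\frac{1+3\sigma^2}{6\tau^2}.$$
Cauchy–Schwarz now yields
$$\langle w^\star,v\rangle^2\le(1+o(1))\frac d\kappa|a|^2.\tag{11}$$

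### B.4 Final Bound

Let $t=\langle w^\star,v\rangle$. By (8) and (11), $\|v_{S^c}\|^2\ge\kappa't^2$ for all $v\in\mathcal V$, where $\kappa'=(1-o(1))\kappa$. Therefore
$$\|w^\star-v\|^2\ge(1-t)^2+\kappa't^2\ge\frac{\kappa'}{1+\kappa'} .$$
The event on which this holds does not depend on the learner. Proposition 4.1 completes the proof. ∎

### B.5 Proof of the Concentration Lemmas

We use Bernstein's inequality and the following Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1). For $N$ independent standard Gaussian vectors $\zeta_i\in\mathbb R^p$, with probability at least $1-2e^{-t}$,
$$\Big\|\sum_i(\zeta_i\zeta_i^\top-I)\Big\|\le C\big(\sqrt{N(p+t)}+p+t\big).\tag{12}$$

*Proof of Lemma B.1.* The first claim is (12) with $p=s$ and $t=\log d$. The bound on $P\xi$ follows from $\mathbb E\|P\xi\|^2=s$ and Markov's inequality.

Each of $\nu$, $\langle Xw^\star,y\rangle/n$, $\hat r_j$ and $\|X_j\|^2/n$ is, given $w^\star$, an average of independent variables with bounded sub-exponential norms. Their means are $\tau^2$, $1$, $w_j^\star$ and $1$. Bernstein's inequality and a union bound make all deviations $O(\sqrt{\log d/n})=O(\rho/\sqrt s)$. ∎

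*Proof of Lemma B.2.* Condition on $(w^\star,X_S,\xi)$. For $j\notin S$, write $X_j=z_ju+\zeta_j$. The $z_j$ are standard Gaussian, the $\zeta_j$ are standard Gaussian in $u^\perp$, and all are independent. In this notation,
$$m_j=(z_j^3-3z_j)u+(z_j^2-1)\zeta_j .$$
The four summands have means $0$, $I+2uu^\top$, $\Gamma$ and $3I+12uu^\top$.

Decompose each sum into blocks along $u$ and $u^\perp$. Each block has weights $b_j=p(z_j)$ for a fixed polynomial $p$. W.h.p.,
$$\|b\|_2=O(\sqrt d),\qquad\|b\|_\infty=O\big((\log d)^{\deg p/2}\big),\qquad\Big|\sum_j(b_j-\mathbb Eb_j)\Big|\le\sqrt{nd}.$$
The last estimate controls the scalar block. Given the $z_j$, each mixed block $\sum b_j\zeta_j$ is Gaussian and has norm $O(\sqrt{nd})$ w.h.p.

For the remaining block, apply Bernstein's inequality on a $1/4$-net of the unit sphere, of size at most $9^n$. This gives, w.h.p.,
$$\Big\|\sum_jb_j(\zeta_j\zeta_j^\top-I_{u^\perp})\Big\|=O(\sqrt n\|b\|_2+n\|b\|_\infty).$$
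Here $p$ has degree two in the first two sums and degree four in the last two. By (3), the errors are $O(\sqrt{nd})$ and $o(d)$, respectively. Replacing $d-s$ by $d$ in the means is absorbed by these errors. ∎

*Proof of Lemma B.3.* For $j\notin\mathcal I$, conditionally on $X_j$, the variable $X_j^\top D_{\mathcal I}X_j$ has the law of
$$\frac{\|X_j\|^2}{n\sqrt d}\big(\chi^2_{|\mathcal I|}-|\mathcal I|\big).$$
Taking $\mathcal I=[d]\setminus\{j\}$ and $\mathcal I=J\setminus\{j\}$ gives the uniform bounds $O(\sqrt{\log d})$ and $O(1/\sqrt{\log d})$. These are the two claims about $\theta_j$. Chi-square concentration also gives $\operatorname{tr}C_J=O(\sqrt{\log d/n})$.

By (12) with $t=n$, we have $\|X_J\|=O(\sqrt{|J|})$, $\|C_J\|=O(n^{-1/2})$ and
$$\|D_J\|_F\le\sqrt n\|D_J\|=O(\sqrt{|J|/d})=o(1).$$
It remains to show that $\|D_{[d]}\|_F^2=\|XX^\top-dI\|_F^2/(n^2d)\to1$ in probability. Given $x_k$, the squared off-diagonal entries in row $k$ of $XX^\top$ sum to $\|x_k\|^2\chi^2_{n-1}$. W.h.p. this is $(1+o(1))nd$ for every $k$. The diagonal of $XX^\top-dI$ contributes $O_P(nd)$ in total. ∎

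## C Proof of Theorem 5.2

Let $A=\frac snX_S\hat R_S^2X_S^\top$. By Lemma B.1,
$$A=PAP,\qquad A=P+O(\rho).\tag{13}$$
Row $j$ of $M$ is $(s\nu/n^2)m_j^\top$. Lemma B.2 therefore gives, uniformly in $\alpha$,
$$\|(M\alpha)_{S^c}\|^2=(1+o(1))\,\tau^4\delta^2\,\alpha^\top\Gamma\alpha/n.\tag{14}$$
Write $M_S$ for the rows of $M$ indexed by $S$. The two centering terms contribute $O(s/n)$ to $X_SM_S$, so $X_SM_S=A+o(\delta)$. Hence
$$XM=A+N+o(\delta),\qquad N=\frac{s\nu}{n^2}\sum_{j\notin S}X_jm_j^\top=O(\delta).$$

**Part (a).** Here $\delta\to0$. The output is $\hat w=M\alpha$ with $\alpha=q(XM)y$, where $q$ is the quadratic defined by
$$1-tq(t)=(1-t)^2(1-\eta_3t).$$
It satisfies $q(1)=1$ and $q(0)=c$, with $c=-2/(1+3\sigma^2)$.

*Off the support.* Since $XM=P+o(1)$,
$$\alpha=Py+c(I-P)y+o(\sqrt n)=Xw^\star+c\sigma\xi+o(\sqrt n).$$
It follows that
$$\frac{\alpha^\top\Gamma\alpha}n=2(1+c^2\sigma^2)+\frac{4(1+c\sigma^2)^2}{\tau^2}+o(1)=\frac{6\tau^2}{1+3\sigma^2}+o(1).$$
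By (14), $\|\hat w_{S^c}\|^2=(1+o(1))\kappa$.

*On the support.* We have $X_S\hat w_S=Aq(A+N)y+o(\delta\sqrt n)$. Expand in powers of $N$. By (13), the term without $N$ is $Aq(A)y=Py+O(\rho^2\sqrt n)$. The quadratic term is $O(\delta^2\sqrt n)$. Both errors are $o(\delta\sqrt n)$.

Each linear term has norm $O(\|PNb\|)$ with $b\in\{y,Ay\}$. Condition only on $(w^\star,X_S,\xi)$, which fixes $P$ and $b$. The summands of $N$ are then independent and centered. By Cauchy–Schwarz and hypercontractivity,
$$\mathbb E\|PNb\|^2\le\frac{s^2\nu^2d}{n^4}\,\mathbb E\big[\|PX_j\|^2\langle m_j,b\rangle^2\big]=O\Big(\frac{\nu^2\delta^2s\|b\|^2}n\Big).$$
Thus $\|PNb\|=O_P(\delta\sqrt s)=o_P(\delta\sqrt n)$.

Since $Py=Xw_{\rm or}$, we conclude that $\|(\hat w-w_{\rm or})_S\|=o_P(\delta)$. Combining the two parts of the error,
$$\mathcal E=\big(\sqrt{\mathcal E_{\rm or}}+o_P(\delta)\big)^2+(1+o_P(1))\kappa=(1+o_P(1))(\mathcal E_{\rm or}+\kappa).$$

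**Part (b).** Now $\sigma=0$. Lemma B.1 gives
$$M_Sy=s\hat R_S^2\hat r_S-\frac{3s\nu}n\hat r_S=w_S^\star+o(1),$$
and (14) gives $\|(My)_{S^c}\|^2=(1+o(1))\kappa$. With $\eta=1/(1+\kappa)$, the risk is
$$(1-\eta)^2+\eta^2\kappa+o(1)=\frac\kappa{1+\kappa}+o(1).\qquad∎$$

## D Proof of Theorem 5.3

Put $\lambda=\nu sd/n^2$ and keep $A$ as in (13). By Lemma B.2,
$$K=A+\lambda(I+2uu^\top)+N_0,\qquad\|N_0\|\le C\delta=o(\lambda).\tag{15}$$
For every estimator (2), the definition of $A$ and the last estimate of Lemma B.2 give
$$X_S\hat w_S=A\alpha,\qquad\|\hat w_{S^c}\|\asymp\delta\|\alpha\|/\sqrt n.\tag{16}$$

### D.1 Below the Threshold

Suppose $\lambda\to\infty$ and $\|y-K\alpha\|\le\|y\|$. Since $K\succeq\lambda I/2$, we have $\|\alpha\|\le4\|y\|/\lambda$. By (16), $\|\hat w_S\|=O(1/\lambda)$. Hence $\mathcal E\ge1-o(1)$.

### D.2 Upper Bound

Suppose from now on that $\lambda\to0$. Two steps of size $s\gamma$ give $\alpha=(2\gamma I-\gamma^2K)y$. Both proposed step sizes have $\gamma=1+O(\rho+\lambda)$. Using (6), (13) and (15),
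$$A\alpha=Py-(P-\gamma A)^2y+O(\lambda\sqrt n)=Py+O(\lambda\sqrt n).$$
Also, $\|\alpha\|=O(\sqrt n)$. Thus (16) gives $\|\hat w-w_{\rm or}\|=O(\lambda)$, which proves the upper bound.

### D.3 Lower Bound for Shrinkage Estimators

Let $\beta=3\lambda+C\delta$. By Weyl's inequality, $K$ has $s$ eigenvalues equal to $1+o(1)$, and the others lie in $(0,\beta]$. Let $v$ be the projection of $y$ onto the top $s$ eigenvectors.

**Comparing $v$ with $Py$.** Lemma B.1 gives $\|Py\|^2=(1+o(1))n$. Since $\sigma\le1$, the vector $y^\perp=(I-P)y$ satisfies $\|y^\perp\|^2\le(\frac12+o(1))\|y\|^2$.

We can write $v=(K-\lambda I)v'$ with $\|v'-v\|=o(\sqrt n)$. Since $Ay^\perp=0$, (15) yields
$$\langle y^\perp,v\rangle=2\lambda\frac{\|y^\perp\|^2}{\|y\|^2}\|v\|^2+o(\lambda n)\le\lambda\|v\|^2+o(\lambda n).$$
Now use $\|v\|^2=\langle Py,v\rangle+\langle y^\perp,v\rangle$ and $2\langle Py,v\rangle\le\|Py\|^2+\|v\|^2$. We obtain
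$$(1-2\lambda)\|v\|^2\le\|Py\|^2+o(\lambda n).\tag{17}$$

**The loss from shrinkage.** By (15), $(K-A)y=\beta y+O(\delta\sqrt n)$. By (16), $\delta\|\alpha\|=O(\sqrt{n\mathcal E})$. Hence
$$\langle y,A\alpha\rangle=y^\top(K-\beta I)g(K)y+O(n\sqrt{\mathcal E}).$$
At the small eigenvalues, $(t-\beta)g(t)\le0$. At the large ones, $(t-\beta)g(t)\le1-\beta/t=1-3\lambda+o(\lambda)$. Together with (17), this gives
$$\langle y,A\alpha\rangle\le(1-\lambda)\|Py\|^2+o(\lambda n)+O(n\sqrt{\mathcal E}).$$
On the other hand,
$$\langle y,A\alpha\rangle=\|Py\|^2+\langle y,X_S(\hat w-w_{\rm or})_S\rangle\ge\|Py\|^2-O(n)\big(\sqrt{\mathcal E}+\sqrt{\mathcal E_{\rm or}}\big).$$
Comparing the last two displays gives $\sqrt{\mathcal E}+\sqrt{\mathcal E_{\rm or}}\gtrsim\lambda$, uniformly in $g$. ∎

## E Proof for Section 6

### E.1 Proof for Theorem 6.1

Suppose that, given the context, the prediction depends only on the projection of $x$ onto a subspace $\mathcal W$ determined by $X$ alone, with $\dim\mathcal W\le D$. As in A.2, $\mathcal E\ge1-\|\operatorname{proj}_{\mathcal W}w^\star\|^2$. The target is independent of $X$ and has covariance $I/d$, so $\mathbb E(1-\mathcal E)_+\le D/d$. It remains to find such subspaces.

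**Part (a).** Fix $X$. The matrix $G$ is affine in the $n+1$ quantities $(y,\|y\|^2)$. For each $B$, the matrix $T^\top BT$ therefore ranges over a space of dimension at most $\binom{n+3}2$.

Every $e_k$ lies in the span of $(x_1,0),\dots,(x_n,0),(0,1)$. As $y$ varies, all forms in (5) thus lie in one space of dimension at most
$$(2^{L-1}-1)(n+1)\binom{n+3}2+n+2\le2^L(n+3)^3 .$$

**Part (b).** Let the multi-head layer be layer $\ell$, and put $p=2^{\ell-1}(n+1)$. Apply Lemma A.1 to the preceding layers. The context states $h_k$ entering layer $\ell$ lie in a space of dimension at most $p$ determined by $X$. The query state is $Fx+\Delta$, where $F$ is fixed. The vector $\Delta$ is a function of the context and of at most $p$ linear forms in $x$ determined by $X$.

By (4), layer $\ell$ multiplies all states by a matrix $T'$. This matrix lies in a space determined by $X$, of dimension at most $1+p(p+1)/2\le p^2$.

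Apply Lemma A.1 to the remaining layers. The prediction is a function of the context, of $\Delta$, and of the forms
$$x\mapsto h_k^\top T'^\top BT'Fx,\qquad x\mapsto\omega'^\top T'Fx .$$
Here $\omega'$ is fixed, and $B$ ranges over at most $2^{L-\ell}-1$ fixed matrices. The total dimension is at most
$$p+p^2+(2^{L-\ell}-1)p^5\le2^{L-\ell}p^5\le32^L(n+1)^5.\qquad∎$$

### E.2 Proof for Theorem 6.2

Each layer writes into fresh coordinates.

1. The first layer has key $y_k/n$, value $x_k$, and the receiving token's label as its query. Context token $k$ then stores $y_k\hat r$.
2. Head $j$ of the second layer has key $y_k\hat r_j/n$, value $y_k\hat r_j$, and the receiving token's $j$th covariate as its query. A token with covariate $x$ then stores $\nu\hat R^2x$.
3. The third layer has score $\langle\nu\hat R^2x_k,\nu\hat R^2x\rangle$ and value $s^2y_k/(n\tau^4)$.

The resulting predictor is linear, with coefficients
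$$\hat w_j=(\nu/\tau^2)^2s^2\hat r_j^5 .$$
On $S$, we have $s^2(w_j^\star)^5=w_j^\star$, and w.h.p. $|\hat r_j|\le2/\sqrt s$. The mean value theorem gives $|s^2\hat r_j^5-w_j^\star|\le80|\hat r_j-w_j^\star|$. Since $\mathbb E\|\hat r_S-w_S^\star\|^2=O(s/n)$ and $\nu/\tau^2=1+O_P(n^{-1/2})$, the squared error on $S$ is $O_P(s/n)$.

Off $S$, $\hat r_j=z_j\sqrt{\nu/n}$ with $z_j$ standard Gaussian. The squared error there is
$$\frac{s^4\nu^9}{\tau^8n^5}\sum_{j\notin S}z_j^{10}=O_P\Big(\frac{s^4d}{n^5}\Big).\qquad∎$$
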